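# A Short Proof of Near-Optimality in User-Oriented Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

User-Oriented Robustness (UOR) scores a policy by ranking the environments by its return and weighting the ranks according to a user's preference. The main theorem of You, Yu, Jin, Yang and Sun states that optimizing this score over finitely many representative environments gives an $\epsilon$-suboptimal policy, and that a mesh of order $\epsilon$ suffices for Lipschitz models. We give a self-contained proof in half a page. The discretized score is exactly the UOR metric of the rounded environment parameter. Rounding changes every return only slightly, so it changes every quantile only slightly. The proof needs no regularity of the policy and covers the max-min preference. The same approach shortens the analysis for inaccurate and unknown environment distributions, and for bounded preferences it removes the parameter dimension from both bounds.

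## 1 Introduction

A policy trained in one environment is often deployed in another. Robust reinforcement learning (RL) usually guards against the worst environment [2, 3], which can be very conservative. You et al. [1] introduced the UOR metric, in which a preference function interpolates between the worst case and the average case. They gave two training algorithms: DB-UOR-RL for a known environment distribution, and DF-UOR-RL for an unknown one.

Their main theorem is the near-optimality of DB-UOR-RL, stated qualitatively as Theorem 1 and quantitatively as Theorem 2 of [1]. Their other guarantees build on it. Its proof, the only one we know of, takes more than thirty displayed formulas. It follows the state distributions of two environments through time and solves a recursion in three cases. It then compares two quantile functions by estimating the masses of unions of sorted blocks, once from each side.

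These steps can be avoided. We put the true parameter and its block representative on the same probability space. The two objectives are then values of one functional at two uniformly close random variables, so their rankings never have to be compared. The uniform closeness comes from subtracting two Bellman equations. The tools are classical, and we credit them in Section 5 and prove them where they are used.

The paper contains the following results, numbered as in [1].

- **The main theorem.** We prove Theorems 1 and 2 for every preference, every division into blocks and every choice of representatives. Appendices A.1 and A.2 contain the whole proof.
- **Inaccurate distributions.** For bounded preferences, Theorem 3 and Corollary 1 tolerate a total variation error of order $\epsilon$, in place of $\epsilon^d$.
- **Unknown distributions.** For bounded preferences, Theorem 4 uses order $\epsilon^{-4}$ trajectories per iteration, in place of $\epsilon^{-2d-4}$.

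Theorems 3 and 4 spell out conditions that the statements in [1] leave implicit. Section 4 shows that the results fail if these conditions are dropped.

## 2 Problem Statement

### 2.1 Preliminary

A parameterized Markov decision process (PMDP) has a state space $\mathcal S$, an action space $\mathcal A$, a discount $\gamma\in[0,1)$ and an initial distribution $\mathbb S_0$. Each parameter $p\in\mathcal P\subset\mathbb R^d$ determines a transition kernel $T_p(s,a)$ and a mean reward $R_p(s,a,s')$. We write $P$ for a random parameter with law $\mathbb D$. A policy $\pi$ maps states to action distributions, and its expected return is
$$J(\pi,p)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR_p(s_t,a_t,s_{t+1})\Big].$$

As in the proofs of [1], the sets $\mathcal S,\mathcal A,\mathcal P$ are compact and the rewards are bounded. After adding a constant, rewards lie in $[0,R_{\max}]$ and returns lie in $[0,B]$, where $B=R_{\max}/(1-\gamma)$.

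Also as in [1], we compare distributions in total variation. With $D_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, we have
$$\Big|\int g\,d(\mu-\nu)\Big|\le B\,D_{TV}(\mu,\nu)\qquad\text{whenever }0\le g\le B.\tag{1}$$
Appendix B treats the alternative in which the model is only Wasserstein continuous.

### 2.2 User-Oriented Robust PMDP

**Definition.** A preference is a non-increasing function $W:[0,1]\to[0,\infty)$, normalized to have integral one. It is bounded by $w=W(0)\ge1$. We also allow the *Dirac preference*, a unit mass at $0$. For a bounded random variable $X$, put
$$Q_X(u)=\inf\{t:\Pr[X\le t]>u\},\qquad U(X)=\int_{[0,1)}Q_X(u)\,W(u)\,du.\tag{2}$$
The UOR metric is $\mathcal E(\pi)=U(J(\pi,P))$, and $\pi^*$ denotes a maximizer over the policy class $\Pi$.

**Properties.** The preference $W\equiv1$ gives the mean return, and the Dirac preference gives the essential infimum.

You et al. introduce the metric as $\mathbb E[J(\pi,P)\,W(h(\pi,P))]$, where $h(\pi,p)=\Pr[J(\pi,P)\le J(\pi,p)]$. Their proofs use the quantile form (2). The two forms agree when the law of $J(\pi,P)$ has no atoms, because $h(\pi,P)$ is then uniform. When there are ties, the quantile form is the one for which their theorem holds (Example 1).

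## 3 Solutions for UOR-PMDP

### 3.1 Distribution-Based UOR-RL

#### Algorithm Design

DB-UOR-RL [1] partitions $\mathcal P$ into blocks $\mathcal P_1,\dots,\mathcal P_n$ of diameter at most $\delta$ and picks representatives $p_j\in\mathcal P_j$. Given $\pi$, it relabels the blocks so that $J(\pi,p_1)\le\dots\le J(\pi,p_n)$ and computes
$$\hat{\mathcal E}(\pi)=\sum_{j=1}^nJ(\pi,p_j)\int_{[M_{j-1},M_j)}W(u)\,du,\qquad M_j=\sum_{i\le j}\mathbb D(\mathcal P_i).\tag{3}$$
A subroutine, Policy_Update, then optimizes $\hat{\mathcal E}$. We follow the analysis in [1] in taking the returns in (3) to be exact.

#### Algorithm Analysis

The hypotheses of [1] are the following.

**Assumption 1.** $T$ and $R$ are continuous in $p$.

**Assumption 2.** $T$ and $R$ are Lipschitz in their state and action arguments, with constants $L_{T,\mathcal S},L_{T,\mathcal A},L_{R,\mathcal S},L_{R,\mathcal A}$.

**Assumption 3.** The policies are $L_\pi$-Lipschitz.

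We use Assumption 3 only in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon=2\epsilon_0>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and the output $\hat\pi$ of DB-UOR-RL is $\epsilon_0$-suboptimal for $\hat{\mathcal E}$, then*
$$\mathcal E(\hat\pi)\ge\mathcal E(\pi^*)-\epsilon.$$

A rate requires a quantitative form of Assumption 1.

**Assumption 4.** $T$ and $R$ are Lipschitz in $p$, with positive constants $L_{T,p}$ and $L_{R,p}$.

**Theorem 2.** *Under Assumption 4, the conclusion of Theorem 1 holds with $\delta_0=\upsilon\epsilon$, where*
$$\upsilon=\frac1{4L},\qquad L=\frac{L_{R,p}+B\,L_{T,p}}{1-\gamma}.$$

A cubical grid with $O(\epsilon^{-d})$ blocks therefore suffices.

Now suppose that the user has only an estimate $\mathbb D^e$ of $\mathbb D$, also a distribution on $\mathcal P$. Let $\mathcal E^e$ be the corresponding UOR metric.

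**Theorem 3.** *Under Assumption 4, let $\epsilon>0$ and define $\kappa$ as follows.*

1. *For a bounded preference, let $\kappa=\epsilon/(2wB)$.*
2. *For the Dirac preference, suppose there is $c>0$ such that every $J(\pi,\cdot)$ has a minimizer $p_\pi$ with $\Pr[\|P-p_\pi\|\le r]\ge cr^d$ for $0<r\le1$. Let $\kappa=\frac c2\min\{1,\epsilon/(2L)\}^d$.*

*If $D_{TV}(\mathbb D,\mathbb D^e)\le\kappa$, then every maximizer $\pi^e$ of $\mathcal E^e$ satisfies $\mathcal E(\pi^e)\ge\mathcal E(\pi^*)-\epsilon$.*

The proof in [1] also uses the mass bound in case 2, obtaining it from an added assumption of positive density at the worst parameter. The exponent $d$ arises only in this case.

**Corollary 1.** *In the setting of Theorem 3, let $D_{TV}(\mathbb D,\mathbb D^e)\le\kappa$, and run DB-UOR-RL with $\mathbb D^e$ and $\delta\le\epsilon/(2L)$. If the output $\hat\pi^e$ is $\epsilon$-suboptimal for the discretized metric, then $\mathcal E(\hat\pi^e)\ge\mathcal E(\pi^*)-3\epsilon$.*

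### 3.2 Distribution-Free UOR-RL

#### Algorithm Design

DF-UOR-RL [1] scores a policy $\pi$ on a fresh batch of $n_1$ clusters, each with $n_2$ trajectories. Trajectory $k$ of cluster $j$ runs under an observed parameter $p_{j,k}$. Given that parameter and the past, its return has mean $J(\pi,p_{j,k})$. Let $\hat J_j$ be the average return in cluster $j$. The score $\tilde{\mathcal E}(\pi)$ is the sorted sum (3) with values $\hat J_j$ and equal masses $1/n_1$.

#### Algorithm Analysis

We state the sampling assumption of [1] in the form in which their proof uses it.

**Assumption 5.** Within a cluster, $\|p_{j,k+1}-p_{j,k}\|\le\upsilon\epsilon/(2n_2)$. Across clusters, let $\mathcal F_i$ be generated by the history before the batch and by $p_{1,1},\dots,p_{i,1}$. There is a constant $\Gamma$ such that, almost surely, for every $i\ge0$,
$$\sum_{j>i}D_{TV}\big(\operatorname{law}(p_{j,1}\mid\mathcal F_i),\mathbb D\big)\le\Gamma.$$

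Because $\tilde{\mathcal E}$ is random, suboptimality for it needs a definition. The proof in [1] bounds the error for a fixed policy and then applies that bound to the output. This step fails for an unrestricted optimizer (Example 4). The next theorem gives two precise versions.

**Theorem 4.** *Let the preference be bounded and let Assumptions 4 and 5 hold. Given $\epsilon=2\epsilon_0>0$, $\rho\in(0,1)$ and an integer $K\ge1$, suppose that*
$$n_1,n_2\ge N=\frac{1152\,C^2}{\epsilon^2}\ln\frac{4(K+1)}\rho,\qquad C=wB(1+2\Gamma).$$

1. *Let the output $\tilde\pi$ be one of $K$ policies, each determined before the batch that scores it is drawn. With probability at least $1-\rho$, the inequality $\tilde{\mathcal E}(\tilde\pi)\ge\tilde{\mathcal E}(\pi^*)-\epsilon_0$ implies $\mathcal E(\tilde\pi)\ge\mathcal E(\pi^*)-\epsilon$.*
2. *Every policy that is $\epsilon_0$-suboptimal for the mean score $\pi\mapsto\mathbb E\,\tilde{\mathcal E}(\pi)$ is $\epsilon$-suboptimal for $\mathcal E$.*

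The last iterate of a run of fixed length corresponds to $K=1$. For the best-scoring iterate, $K$ is the number of iterations.

## 4 Examples

These examples explain the conventions and conditions above. No proof depends on them. Each has one state, $\gamma=0$ and $\mathcal P=[0,1]$, and $\mathbb D$ is uniform unless stated otherwise.

**Example 1 (ties).** Two actions pay $2$ and $p$, and $W(u)=2(1-u)$. Formula (3) always selects the first. The expression $\mathbb E[J\,W(h)]$ gives it the value $2W(1)=0$ and gives the second the value $1/3$. Theorem 1 thus fails if that expression is read literally at ties.

**Example 2 (compactness).** Let $\mathcal A=\mathbb R$, $R_p(a)=1+\cos(ap)$, $W\equiv1$ and $p_j=j/n$. Assumptions 1–3 hold. The action $2\pi n$ maximizes $\hat{\mathcal E}$, but its true metric is $1$ while the optimum is $2$.

**Example 3 (the mass bound).** Two actions pay $p$ and $1/4$. Let $\mathbb D$ be uniform on $[1/2,1]$ and let $\mathbb D^e=(1-\kappa)\mathbb D+\kappa\,\mathrm{Unif}[0,1]$. Under the Dirac preference, $\mathcal E^e$ selects the second action and loses $1/4$, however small $\kappa>0$ is.

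**Example 4 (sampled scores).** Let action $a\in[1/4,3/4]$ pay $1$ with probability $a$ and $0$ otherwise. Score an infinite sequence of actions in $[1/4,1/3]$ on independent batches. Almost surely one of them gets the maximal score $1$, although it loses at least $5/12$.

Theorem 4 also fails for the Dirac preference. Let one action pay $0$ or $1$ with equal probability, and let another always pay $1/4$. For fixed $n_2$, the better action scores $0$ with probability tending to one as $n_1\to\infty$.

## 5 Related Work

Robust MDPs optimize the worst environment [2, 3], and EPOpt optimizes a lower tail of environments [4]. Benyamine et al. [5] study general risk measures of the expected return under a random model. The model, algorithms and original theorems considered here are due to You et al. [1]. We also keep their quantile representation and their closing comparison (8).

Up to sign conventions, $U$ is a spectral risk measure in the sense of Acerbi [6]. Inequality (6) is the standard Lipschitz property of monotone, translation-equivariant functionals [7, Section 4.1]. Prashanth and Bhat [8] use inequality (9) to obtain concentration for independent samples. Appendix A.5 combines it with Azuma's argument [9] and a martingale decomposition in the style of Gordin [10]. You et al. apply a similar martingale to block counts.

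The first step of Appendix A.1 is the simulation lemma of Kearns and Singh [11], with the usual Bellman-equation proof. Lobel and Parr [12] present that proof and sharpen the bound. Appendix B uses the standard Lipschitz estimate for value functions [13, 14]. Expanding dynamics are known to destroy this estimate; see, for example, [15].

Our contribution is to reduce the guarantees of [1] to these elementary facts, which gives the shorter proof and the improved bounds.

## 6 Conclusion

DB-UOR-RL optimizes the exact UOR metric of a rounded parameter. Its near-optimality follows because returns depend continuously on the parameter, uniformly over policies, and quantiles are monotone. For bounded preferences, the errors from an inaccurate or sampled distribution are controlled by the one-dimensional law of the return, so their bounds do not involve $d$.

## References

[1] H. You, B. Yu, H. Jin, Z. Yang and J. Sun. User-oriented robust reinforcement learning. AAAI, 2023. arXiv:2202.07301.

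[2] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

[3] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.

[4] A. Rajeswaran, S. Ghotra, B. Ravindran and S. Levine. EPOpt: Learning robust neural network policies using model ensembles. ICLR, 2017.

[5] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan and A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. ICML, 2026. arXiv:2602.03381.

[6] C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26, 2002.

[7] H. Föllmer and A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.

[8] Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709.

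[9] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 1967.

[10] M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR* 188, 1969.

[11] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[12] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

[13] K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research* 62, 2005.

[14] K. Asadi, D. Misra and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018. arXiv:1804.07193.

[15] S. Wang and J. Blanchet. Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633.

## Appendix A: Proof of Theorems and Corollary

### A.1 Theorem 1

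Let $\omega_R(\delta)$ and $\omega_T(\delta)$ be the suprema of $|R_p-R_q|$ and $D_{TV}(T_p,T_q)$ over all states, actions and parameters with $\|p-q\|\le\delta$. Put
$$\omega(\delta)=\frac{\omega_R(\delta)+B\,\omega_T(\delta)}{1-\gamma}.$$

**Continuity of $J$.** Fix $\pi$ and $\|p-q\|\le\delta$. Let $V_p(s)$ be the expected return from $s$, and let $g_p(s,a,s')=R_p(s,a,s')+\gamma V_p(s')\in[0,B]$. Subtracting the Bellman equations for $p$ and $q$ gives
$$V_p(s)-V_q(s)=\mathbb E_{a\sim\pi(s)}\Big[\int(g_p-g_q)\,dT_p+\int g_q\,d(T_p-T_q)\Big],\tag{4}$$
where the kernels are taken at $(s,a)$. By (1),
$$\|V_p-V_q\|_\infty\le\omega_R(\delta)+\gamma\|V_p-V_q\|_\infty+B\,\omega_T(\delta).$$
Rearranging and averaging over $\mathbb S_0$ gives
$$|J(\pi,p)-J(\pi,q)|\le\omega(\delta).\tag{5}$$

**$\mathcal E$ and $\hat{\mathcal E}$.** If $|X-Y|\le c$, then $\Pr[X\le t+c]\ge\Pr[Y\le t]$ for all $t$, so $Q_X\le Q_Y+c$. Integrating against $W$ and exchanging $X$ and $Y$ shows that
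$$|X-Y|\le c\quad\Longrightarrow\quad|U(X)-U(Y)|\le c.\tag{6}$$

Let $\hat P$ be the representative of the block containing $P$. The quantile function of $J(\pi,\hat P)$ equals $J(\pi,p_j)$ on $[M_{j-1},M_j)$, so (3) says that $\hat{\mathcal E}(\pi)=U(J(\pi,\hat P))$. Since $\|P-\hat P\|\le\delta$, (5) and (6) give
$$|\mathcal E(\pi)-\hat{\mathcal E}(\pi)|\le\omega(\delta)\qquad\text{for every }\pi.\tag{7}$$

**$\hat\pi$ and $\pi^*$.** By (7) and the hypothesis on $\hat\pi$,
$$\mathcal E(\hat\pi)\ge\hat{\mathcal E}(\hat\pi)-\omega(\delta)\ge\hat{\mathcal E}(\pi^*)-\epsilon_0-\omega(\delta)\ge\mathcal E(\pi^*)-\epsilon_0-2\omega(\delta).\tag{8}$$
The maps $R$ and $T$ are continuous in $p$ and uniformly Lipschitz in their other arguments. They are therefore jointly continuous, and uniformly continuous by compactness. Thus $\omega(\delta)\downarrow0$ as $\delta\downarrow0$, and we choose $\delta_0$ with $\omega(\delta_0)\le\epsilon/4$. ∎

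### A.2 Theorem 2

Assumption 4 gives $\omega(\delta)\le L\delta\le\epsilon/4$ for $\delta\le\upsilon\epsilon$. Substitute this in (8). ∎

### A.3 Theorem 3

By the comparison in (8), it suffices to prove $|\mathcal E(\pi)-\mathcal E^e(\pi)|\le\epsilon/2$ for every $\pi$.

**Bounded preference.** For $X,Y$ with values in $[0,B]$ and distribution functions $F_X,F_Y$,
$$|U(X)-U(Y)|\le w\int_0^1|Q_X-Q_Y|\,du=w\int_0^B|F_X-F_Y|\,dt\le w\,\mathbb E|X-Y|.\tag{9}$$
The equality computes the area between the two graphs in two ways. The last step integrates $|F_X(t)-F_Y(t)|\le\mathbb E\big|\mathbf 1[X\le t]-\mathbf 1[Y\le t]\big|$ over $t$.

The distribution functions of $J(\pi,\cdot)$ under $\mathbb D$ and $\mathbb D^e$ differ by at most $\kappa$. The two metrics therefore differ by at most $wB\kappa=\epsilon/2$.

**Dirac preference.** Let $r=\min\{1,\epsilon/(2L)\}$. Since $\kappa<cr^d$, both distributions give positive mass to the ball of radius $r$ about $p_\pi$. By (5), both essential infima lie in $[J(\pi,p_\pi),\,J(\pi,p_\pi)+Lr]$, an interval of length at most $\epsilon/2$. ∎

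### A.4 Corollary 1

By (7) applied to $\mathbb D^e$, the discretized metric is uniformly within $\epsilon/2$ of $\mathcal E^e$. By A.3, it is uniformly within $\epsilon$ of $\mathcal E$. The comparison in (8) bounds the loss by $\epsilon+2\epsilon$. ∎

### A.5 Theorem 4

We may assume $\epsilon\le B$, since otherwise every policy is $\epsilon$-suboptimal.

**A tail bound.** Let $Z$ be the mean of $n$ martingale differences bounded in absolute value by $C$. Convexity of the exponential and successive conditioning give, for real $\lambda$,
$$\mathbb Ee^{\lambda Z}\le\cosh(\lambda C/n)^n\le e^{\lambda^2C^2/(2n)}.$$
Let $A$ be an average, with deterministic weights, of the absolute values of any family of such means. Jensen's inequality and $e^{|z|}\le e^z+e^{-z}$ give $\mathbb Ee^{\lambda A}\le2e^{\lambda^2C^2/(2n)}$ for $\lambda>0$. Markov's inequality with $\lambda=nx/C^2$ yields
$$\Pr[A>x]\le2e^{-nx^2/(2C^2)}.\tag{10}$$

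**Three errors.** Fix a policy $\pi$ determined before the batch. Write
$$\bar J_j=\frac1{n_2}\sum_kJ(\pi,p_{j,k}),\qquad J_j=J(\pi,p_{j,1}).$$
For a given batch, let $I$ be uniform on $\{1,\dots,n_1\}$. As in A.1, $\tilde{\mathcal E}(\pi)=U(\hat J_I)$, with $U$ taken over $I$ alone. We pass from $\hat J_I$ to $\bar J_I$, then to $J_I$, and then to $J(\pi,P)$.

*Trajectory noise.* By (9),
$$|U(\hat J_I)-U(\bar J_I)|\le A_1:=\frac1{n_1}\sum_j|w(\hat J_j-\bar J_j)|.$$
Each $w(\hat J_j-\bar J_j)$ is the mean of $n_2$ martingale differences bounded by $wB\le C$.

*Drift.* Assumption 5 and (5) give $|\bar J_j-J_j|\le L\upsilon\epsilon/2=\epsilon/8$. By (6), $|U(\bar J_I)-U(J_I)|\le\epsilon/8$.

*Parameter sampling.* For $t\in[0,B]$, put
$$X_j=\mathbf 1[J_j\le t]-\mathbb D\{p:J(\pi,p)\le t\},\qquad r_i=\sum_{j=i+1}^{n_1}\mathbb E[X_j\mid\mathcal F_i].$$
Assumption 5 gives $|r_i|\le\Gamma$, and the tower property gives $\mathbb E[X_i+r_i\mid\mathcal F_{i-1}]=r_{i-1}$. Hence
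$$Z_t:=\frac{wB}{n_1}\sum_{i=1}^{n_1}(X_i+r_i-r_{i-1})=\frac{wB}{n_1}\Big(\sum_iX_i-r_0\Big)$$
is the mean of $n_1$ martingale differences bounded by $C$. The distribution functions of $J_I$ and $J(\pi,P)$ differ at $t$ by $\frac1{n_1}\sum_iX_i$. So (9) gives
$$|U(J_I)-\mathcal E(\pi)|\le A_2+\frac C{n_1},\qquad A_2:=\frac1B\int_0^B|Z_t|\,dt.$$

**Conclusion.** Since $\epsilon\le B\le C$ and $n_1\ge N$, we have $C/n_1\le\epsilon/24$. Adding the three errors gives
$$|\tilde{\mathcal E}(\pi)-\mathcal E(\pi)|\le\epsilon/6+A_1+A_2.$$

By (10), each of $A_1,A_2$ exceeds $\epsilon/24$ with probability at most $\rho/(2K+2)$. With probability at least $1-\rho$, the scores of $\pi^*$ and of all $K$ candidates are therefore accurate to within $\epsilon/4$. The comparison in (8) proves part 1.

Martingale differences are orthogonal, so $\mathbb EA_1$ and $\mathbb EA_2$ are at most $C/\sqrt N\le\epsilon/24$. Thus $|\mathbb E\,\tilde{\mathcal E}(\pi)-\mathcal E(\pi)|\le\epsilon/4$ for every $\pi$, and the same comparison proves part 2. ∎

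## Appendix B: Wasserstein-Continuous Models

For deterministic dynamics, it is natural to read Assumptions 1–4 and $\omega_T$ in the 1-Wasserstein distance. Only the bound on the last integral in (4) changes.

Let every policy in $\Pi$ satisfy Assumption 3, as the proof in [1] also requires. Set
$$\alpha=L_{T,\mathcal S}+L_{T,\mathcal A}L_\pi,\qquad \zeta=L_{R,\mathcal S}(1+\alpha)+L_{R,\mathcal A}L_\pi.$$
Suppose the $n$-step value $V_q^n$ is $\ell_n$-Lipschitz. Then $\int(R_q+\gamma V_q^n)\,dT_q$ has Lipschitz constant $L_{R,\mathcal S}+(L_{R,\mathcal S}+\gamma\ell_n)L_{T,\mathcal S}$ in $s$, and $L_{R,\mathcal A}+(L_{R,\mathcal S}+\gamma\ell_n)L_{T,\mathcal A}$ in $a$. Averaging over $a\sim\pi(s)$ shows that we may take $\ell_0=0$ and $\ell_{n+1}=\zeta+\gamma\alpha\ell_n$.

Since $0\le V_q-V_q^n\le\gamma^nB$, the last integral in (4) is at most $(L_{R,\mathcal S}+\ell_n)\,\omega_T(\delta)+\gamma^nB$ in absolute value. Hence (5), (7) and (8) hold with
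$$\omega(\delta)=\inf_{n\ge0}\frac{\omega_R(\delta)+(L_{R,\mathcal S}+\ell_n)\,\omega_T(\delta)+\gamma^nB}{1-\gamma}.$$
Choosing first $n$ and then $\delta$ shows that $\omega(\delta)\to0$, which proves Theorem 1.

If $\gamma\alpha<1$, then $\ell_n\le\zeta/(1-\gamma\alpha)$. Letting $n\to\infty$ proves Theorem 2, with $B$ replaced by $L_{R,\mathcal S}+\zeta/(1-\gamma\alpha)$ in the definition of $L$.

The proof in [1] sums the series $\sum_i(\gamma\alpha)^i$, so it also needs $\gamma\alpha<1$. Appendix A.2 shows that this condition is unnecessary in total variation. In the Wasserstein reading it cannot be dropped, as the following example shows.

Take $\mathcal S=\mathcal A=\mathcal P=[0,1]$, uniform $\mathbb D$, the Dirac preference and constant-action policies. Let
$$\gamma=\tfrac12,\qquad s_0=0,\qquad s_{t+1}=\min\{1,16s_t+p\},\qquad R=1+as-a^2.$$
Action $a$ has return $2+af(p)-2a^2$, where $f(p)=\sum_t2^{-t}s_t$ is continuous and non-decreasing with $f(0)=0$. For $\delta=16^{-k}$ and $p=\delta$, we have $s_t=1$ for all $t>k$, so $f(\delta)\ge\delta^{1/4}$. Divide $\mathcal P$ into intervals of length $\delta$, represented by their right endpoints. Then $\hat{\mathcal E}$ is maximized at $a=f(\delta)/4$. This action loses $2a^2\ge\sqrt\delta/8$, which is not $O(\delta)$.
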